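\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\Li}{L^{\infty-}}
\newcommand{\mm}{\mathfrak m}
\newcommand{\tc}{\mathsf t}

\title{Singular recursive utility for controls with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the singular BSDE of Dahl and {\O}ksendal for adapted controls of finite variation, in a Brownian--Poisson filtration. For Lipschitz drivers we prove existence and uniqueness under a weighted integrability condition, with no restriction on the size or timing of the jumps. When jumps are integrated in the sense of Marcus, and under uniform moment bounds, the solution is continuous for convergence in measure of the control. This holds for all scalar controls, and for vector controls exactly when the driver is path independent. Next, we consider a scalar cash flow with bounded Lipschitz coefficients, order preserving jumps and a lower constraint. We show that the singular recursive utility has a maximizer on the given probability space, without any concavity. Finally, we prove that the forward-backward Skorohod problem associated with this utility has a solution, possibly with jumps. Here the noise is Brownian, the coefficients are $C^1$, the singular driver is bounded above, and the terminal payoff satisfies a condition of Inada type.
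\end{abstract}

\section{Introduction}

Let $\xi(t)$ be the total amount consumed up to time $t$. When $\xi$ has a rate, Duffie and Epstein (1992) define its utility by a backward stochastic differential equation (BSDE). For plans without a rate, Dahl and {\O}ksendal (2017) introduced \emph{singular recursive utility}, which is based on the equation
\begin{equation}\label{eq:DO}
Y(t)=E\Big[\eta+\int_t^T g(s,\xi(s),Y(s))\,d\xi(s)+\int_t^T b(s,Y(s))\,ds\,\Big|\,\mc F_t\Big].
\end{equation}
Their existence and uniqueness theorem (Theorem 3.1 there) assumes that $\xi$ is continuous, and so does their sufficient maximum principle. The latter leads to a Skorohod reflection problem for a coupled forward-backward system, whose solvability they leave open (Remark 5.2 there).

Continuity of $\xi$ is a real restriction: in their own example the best plan can be a single lump, see Section~\ref{sec:app}. This raises two questions. Can \eqref{eq:DO} be solved when $\xi$ jumps? And, as Hindy, Huang and Kreps (1992) require, is a lump worth nearly the same as an equal amount consumed very fast? If \eqref{eq:DO} is read literally, the second answer is no. For $g=\alpha y$, a lump $\Delta$ multiplies utility by $1+\alpha\Delta$, whereas fast continuous consumption multiplies it by $e^{\alpha\Delta}$. We therefore treat both the literal equation and the \emph{canonical} one, in which jumps are resolved by an ordinary differential equation as in Marcus (1981).

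BSDEs with a continuous increasing integrator go back to Pardoux and Zhang (1998); see also Li, Liu and Rutkowski (2022). Deterministic or predictable integrators with jumps are treated by Cohen and Elliott (2012), Papapantoleon et al.\ (2018) and Possama\"i and Rodrigues (2024). We take the idea of a Dol\'eans exponential weight from this literature. Aksamit et al.\ (2021) allow common jumps of the integrator and the martingale under structural assumptions.

Two recent papers are closest to our results on the equation. Hu, Liu and Tang (2026) solve the literal equation in Hilbert space for a Brownian filtration, using the weight $e^{\mu L\xi}$ on $|Y|^2$, where $L$ is the Lipschitz constant and $\mu>2$. In finite dimension we use a weight which is at most $e^{2L\xi}$, let the control and the martingale jump together, and cover $L^1$ data for \eqref{eq:DO}. Becherer and Sun (2025) study literal and Marcus equations with Brownian noise and bounded terminal value, and prove stability in a metric on decorated paths. Their integrators may be rougher than ours, but are deterministic or independent of the Brownian motion, so they cannot serve as feedback controls. Our integrators are adapted, and need only converge in measure. For ordinary differential equations, the role of path independence is classical; see Bressan and Rampazzo (1991).

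Optimal singular controls on a given probability space are usually obtained from concavity and Koml\'os' theorem, as in Bank and Riedel (2001) and Li and \v Zitkovi\'c (2017). Li and Riedel (2024) do this for a recursive utility without a $d\xi$-integral. Without concavity, the compactness methods of Haussmann and Suo (1995) and Budhiraja and Ross (2006) give weak solutions for additive criteria. Because of the product $g(Y)\,d\xi$, our criterion is in general neither concave nor additive. We use pointwise minima of nearly optimal states instead. This device comes from lattice optimization (Topkis, 1978), but here it needs a nonlinear estimate, inequality \eqref{eq:lattice} below.

The paper is organized as follows. Section~\ref{sec:form} fixes the setting. In Section~\ref{sec:bsde} we remove the continuity assumption from the existence and uniqueness theorem. In Section~\ref{sec:cont} we show that, under moment bounds, the canonical equation gives the only continuous extension of \eqref{eq:DO} from continuous controls, provided that $g$ is path independent. This condition is necessary, and it is automatic for scalar controls. Section~\ref{sec:max} proves existence of an optimal control for a constrained scalar cash flow. Section~\ref{sec:sko} solves the Skorohod problem under a condition of Inada type, and Section~\ref{sec:app} gives examples. In Sections~\ref{sec:max}--\ref{sec:sko} the criterion is the recursive utility alone. We do not treat the extra additive terms which Dahl and {\O}ksendal allow in their Section 5, and we do not claim uniqueness for the Skorohod problem.

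\section{Problem formulation}\label{sec:form}

Let $B$ be a Brownian motion and $N$ an independent Poisson random measure with L\'evy measure $\nu$ and compensated measure $\tilde N$. Let $\{\mc F_t\}_{t\in[0,T]}$ be their augmented natural filtration. Every local martingale with $M(0)=0$ has the form
\[
M(t)=\int_0^tZ(s)\,dB(s)+\int_0^t\!\!\int_{\mb R}K(s,\zeta)\,\tilde N(ds,d\zeta),
\]
see Jacod and Shiryaev (2003), Theorem III.4.34. We write $W=(Z,K)$ and $\|W\|^2=|Z|^2+\int|K|^2d\nu$.

To allow a lump at time $0$ we add a time $0-$, with $\mc F_{0-}=\mc F_0$ and $M(0-)=0$, and we write $\int_s^t=\int_{(s,t]}$. Put $E_\tau=E[\,\cdot\,|\mc F_\tau]$ and $\Li=\bigcap_{p<\infty}L^p$. Bounded in $\Li$ means bounded in each $L^p$. All coefficients may depend on $\omega$.

A \emph{control} is an adapted c\`adl\`ag $\mb R^m$-valued process $\xi$ of finite variation with $\xi(0-)=0$. Its total variation process is $A^\xi$ and its continuous part is $\xi^c$. A control, or a family of controls, is \emph{exponentially bounded} if $e^{A^\xi(T)}$ is bounded in $\Li$. We write $\xi^n\to\xi$ for convergence in measure with respect to
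\[
\mm=(dt+\delta_T)\otimes P .
\]
For nondecreasing controls, this is weak convergence in probability of the measures $d\xi^n$ on $[0,T]$.

\begin{definition}\label{def:data}
The data $(\eta,b,g)$ are \emph{standard} if the following hold.
\begin{itemize}
\item $\eta\in\mb R^d$ is $\mc F_T$-measurable.
\item $b(t,y,w)\in\mb R^d$ is progressive and $L$-Lipschitz in $y$ and in $w$.
\item $g(t,x,y)\in\mb R^{d\times m}$ is adapted and $L$-Lipschitz in $x$ and in $y$ for the operator norm. It is c\`adl\`ag in $t$, and continuous in $t$ outside the jump times of $N$.
\item The \emph{size} $|\eta|+\int_0^T|b(t,0,0)|dt+\sup_t|g(t,0,0)|$ belongs to $\Li$.
\end{itemize}
\end{definition}

For fixed $t$, solve $dy=-g(t,x,y)\,dx$ along the segment from $x$ to $x'$, starting at $y$. Call the end value $\Psi_t(x,x',y)$. The \emph{canonical integral} is
\[
\int_s^tg(u,\xi,Y)\diamond d\xi=\int_s^tg(u,\xi(u),Y(u))\,d\xi^c(u)+\sum_{s<u\le t}\big\{\Psi_u(\xi(u),\xi(u-),Y(u))-Y(u)\big\},
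\]
and the \emph{canonical singular BSDE} is
\begin{equation}\label{eq:can}
Y(t)=\eta+\int_t^Tg(s,\xi,Y)\diamond d\xi+\int_t^Tb(s,Y(s),W(s))\,ds-(M(T)-M(t)).
\end{equation}
For continuous $\xi$ the canonical integral is the ordinary one.

We shall use the usual stretching of time; see e.g.\ Dufour and Miller (2006). Let $A$ be a nondecreasing scalar control with $dA\ge dA^\xi$, and put
\[
R=T+A(T),\qquad \tc(r)=\inf\{t:t+A(t)>r\}\wedge T .
\]
On each interval $[t+A(t-),t+A(t)]$, let $\bar\xi$ run affinely from $\xi(t-)$ to $\xi(t)$. Both $\tc$ and $\bar\xi$ are $1$-Lipschitz on $[0,R]$. Let $F$ be c\`adl\`ag with $F(0-)=F(0)$. By a change of variables, the forward equation
\begin{equation}\label{eq:fwd}
y(t)=F(t)-\int_{0-}^tg(s,\xi,y)\diamond d\xi
\end{equation}
holds if and only if $y(t)=\bar y(t+A(t))$, where
\begin{equation}\label{eq:stretch}
\bar y(r)=F(\tc(r))-\int_0^rg(\tc,\bar\xi,\bar y)\,d\bar\xi .
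\end{equation}
Hence \eqref{eq:fwd} has a unique solution, which is nonanticipating and can be estimated by Gronwall's inequality.

For the control problem we take $m=d=1$. Let $\mc A$ be the set of nondecreasing exponentially bounded controls. The cash flow, or \emph{state}, of $\xi\in\mc A$ is $X=S-\xi$, where $S(0-)=S(0)=x_0$ and
\begin{equation}\label{eq:X}
dS(t)=\mu(t,X(t))dt+\sigma(t,X(t))dB(t)+\int_{\mb R}\gamma(t,X(t-),\zeta)\tilde N(dt,d\zeta).
\end{equation}
Its utility is $J(\xi)=Y(0-)$, where $Y$ solves \eqref{eq:can} with
\begin{equation}\label{eq:data}
\eta=h(X(T)),\quad b(t,y,w)=g_1(t,X(t),y,z),\quad g(t,x,y)=g_2(t,S(t)-x,y).
\end{equation}
We assume the following, for some $\Theta\in\Li$.
\begin{itemize}
\item[(H1)] $\mu,\sigma,\gamma$ are predictable. The functions $\mu,\sigma$ are bounded by $L$ and $L$-Lipschitz in $x$. The same holds for $\gamma$ with $L(1\wedge|\zeta|)$ in place of $L$, and $x+\gamma(t,x,\zeta)$ is strictly increasing in $x$.
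\item[(H2)] $g_1,g_2$ are progressive and $L$-Lipschitz in each of $x,y,z$, and $g_2$ has the time regularity of Definition~\ref{def:data}. The function $h$ is $\mc F_T$-measurable and continuous in $x$. Moreover $|g_1(t,0,0,0)|+|g_2(t,0,0)|\le\Theta$ and $|h(x)|\le\Theta e^{L|x|}$.
\end{itemize}
The martingale part of $S$ has bounded jumps and bounded predictable bracket. So $e^{\sup|S|}$ is bounded in $\Li$, uniformly in $\xi$.

Let $X^0$ be the state without consumption. A \emph{floor} is an adapted c\`adl\`ag process $\ell\le X^0$ with $e^{-\ell(T)}\in\Li$. We put $\mc A_\ell=\{\xi\in\mc A:X\ge\ell\}$.

\medskip\noindent{\bf Problem.} Find $\xi^*\in\mc A_\ell$ such that
\begin{equation}\label{eq:problem}
J(\xi^*)=J^*:=\sup_{\xi\in\mc A_\ell}J(\xi).
\end{equation}

If $\mu,\sigma,\gamma$ do not depend on $x$, then $\xi=X^0-X$. In that case drivers which depend on $\xi(t)$ are included, and the floor $X^0-c$ gives the finite fuel constraint $\xi(T)\le c$.

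\section{Singular BSDE with drift term and jumps}\label{sec:bsde}

Let $A$ be any nondecreasing scalar control. Consider the $\mb R^d$-valued equation
\begin{equation}\label{eq:gen}
Y(t)=\eta+\int_t^TG(s,Y(s))\,dA(s)+\int_t^Tb(s,Y(s),W(s))\,ds-(M(T)-M(t)).
\end{equation}
A solution consists of an adapted c\`adl\`ag process $Y$ and a local martingale $M$ for which the integrals converge absolutely. We assume that $b$ is progressive and $L$-Lipschitz in $y$ and in $w$. We also assume that $G$ is optional, with
\[
|G(t,y)-G(t,y')|\le l(t)|y-y'|,\qquad \int_{0-}^Tl\,dA<\infty\ \text{ a.s.},
\]
for an optional process $l\ge0$. The literal equation \eqref{eq:DO} is the case $A=A^\xi$, $G=g\,d\xi/dA^\xi$. Put $\Gamma(0-)=1$ and
\begin{gather*}
\Gamma(t)=\exp\Big(\int_0^tl\,dA^c\Big)\prod_{0\le s\le t}\big(1+l(s)\Delta A(s)\big),\\
\Xi(t)=\Gamma(T)|\eta|+\int_t^T\Gamma(s-)\big(|G(s,0)|\,dA(s)+|b(s,0,0)|\,ds\big),\qquad \Xi=\Xi(0-).
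\end{gather*}

\begin{theorem}\label{thm:exist}
(Existence and uniqueness with arbitrary jumps)
\begin{itemize}
\item[(i)] If $b$ does not depend on $w$ and $E[\Xi]<\infty$, then \eqref{eq:gen} has exactly one solution such that $\Gamma Y$ is of class (D).
\item[(ii)] For general $b$, if $E[\Xi^2]<\infty$, then \eqref{eq:gen} has exactly one solution for which the left side of \eqref{eq:Lp} is finite with $p=2$. For every $p\ge2$,
\begin{equation}\label{eq:Lp}
E\Big[\sup_t|\Gamma(t)Y(t)|^p+\Big(\int_0^T\Gamma^2\|W\|^2dt\Big)^{p/2}\Big]\le C(p,L,T)\,E[\Xi^p].
\end{equation}
\item[(iii)] The condition in (i) is sharp. If $d=1$, $b=0$, $G(t,y)=l(t)y+G(t,0)$ and $\eta,G(\cdot,0)\ge0$, then a nonnegative solution exists only if $E[\Xi]<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $dA'=L\,dt+l\,dA$, $Iu(t)=\int_t^Tu\,dA'$ and
\[
\rho(t)=|\eta|+\int_t^T\big(|G(s,0)|\,dA+|b(s,0)|\,ds\big).
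\]
The Dol\'eans exponential of $A'$ is $e^{Lt}\Gamma(t)$. It is the sum of the iterated integrals of $A'$ over strictly increasing times. Hence, pathwise,
\begin{equation}\label{eq:neumann}
\sum_{n\ge0}I^n\rho(t)\le e^{LT}\,\Xi(t)/\Gamma(t).
\end{equation}
Let $Y^0=0$, and let $Y^{n+1}$ be the c\`adl\`ag version of
\[
E_t\Big[\eta+\int_t^TG(s,Y^n)\,dA+\int_t^Tb(s,Y^n)\,ds\Big].
\]
Since $A'$ is adapted, $E_\tau[Iu(\tau)]$ does not change when $u\ge0$ is replaced by its optional projection. By induction, the iterates are well defined and $|Y^{n+1}-Y^n|$ is at most the optional projection of $I^n\rho$. Thus
\[
\sum_nE\int_{0-}^T|Y^{n+1}-Y^n|\,dA'\le e^{LT}E[\Xi].
\]
So the finite variation parts of $Y^n$ converge in total variation in $L^1$, and the martingale parts converge uniformly in probability. The limit solves \eqref{eq:gen}, and by \eqref{eq:neumann}
\begin{equation}\label{eq:L1}
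\Gamma(t)|Y(t)|\le e^{LT}E_t[\Xi(t)].
\end{equation}
In particular, $\Gamma Y$ is of class (D).

Let $U=Y-Y'$ be the difference of two solutions in this class. Write the differences of $G$ and $b$ as $cU$ and $aU$, with matrices satisfying $|c|\le l$ and $|a|\le L$. Fix $t_0$, and let $d\Lambda=\Lambda(t-)(a\,dt+c\,dA)$ with $\Lambda(t_0)=\mathrm{Id}$. Then $|\Lambda|\le e^{LT}\Gamma$ and
\[
d(\Lambda U)=\Lambda(t-)\,dU+(d\Lambda)\,U(t)=\Lambda(t-)\,d(M-M').
\]
So $\Lambda U$ is a local martingale of class (D) which vanishes at $T$. Hence $U(t_0)=0$.

(ii) We first derive an energy inequality. Suppose that $dU=-v_1\,dA-v_2\,dt+dM$, where
\[
|v_1|\le l|U|+v_1^0,\qquad |v_2|\le L(|U|+u)+v_2^0 .
\]
Fix a stopping time $\tau$, or $\tau=0-$. Put $\kappa(t)=\int_\tau^t\Gamma(s-)(v_1^0dA+v_2^0ds)$ and $U^*=\sup_{t\ge\tau}\Gamma|U|$, and assume $U^*\in L^2$. At a jump time after $\tau$ we have $U(t-)+\Delta M=U(t)+v_1\Delta A$, and so
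\[
\Gamma(t-)\,|U(t-)+\Delta M(t)|\le\Gamma(t)|U(t)|+\Delta\kappa(t).
\]
We insert the square of this inequality in It\^o's formula, and use $2L|U|u\le2L^2|U|^2+u^2/2$. With $\alpha=2L+2L^2$ this gives
\begin{align*}
d\big(e^{\alpha t}\Gamma^2|U|^2\big)\ge{}& e^{\alpha t}\Gamma(t-)^2\big(2U(t-)\cdot dM+d[M]\big)\\
&-\tfrac12e^{\alpha t}\Gamma^2u^2dt-e^{\alpha T}\big(2U^*+\kappa(T)\big)d\kappa .
\end{align*}
After localization we obtain
\begin{equation}\label{eq:energy}
\begin{split}
E_\tau\!\int_\tau^T\! e^{\alpha t}\Gamma^2\|W\|^2dt\le{}&\tfrac12E_\tau\!\int_\tau^T\!e^{\alpha t}\Gamma^2u^2dt\\
&+e^{\alpha T}E_\tau\big[|\Gamma(T)U(T)|^2+2U^*\kappa(T)+\kappa(T)^2\big].
\end{split}
\end{equation}

Let $\mc H$ be the Hilbert space of predictable $w$ with $E\int_0^Te^{\alpha t}\Gamma^2\|w\|^2dt<\infty$. For $w\in\mc H$, solve the equation with drift $b(t,y,w(t))$ by (i). By \eqref{eq:L1} and Doob's inequality, $\sup\Gamma|Y|\in L^2$. Then \eqref{eq:energy} with $u=\|w\|$ shows that $W\in\mc H$. For the difference of two such solutions we have $\kappa=0$ and $U(T)=0$, so \eqref{eq:energy} shows that $w\mapsto W$ is a contraction. Its fixed points are exactly the solutions in the stated class.

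For the solution, put $Y^*=\sup_{t\ge\tau}\Gamma|Y|$ and $Q(t)=\int_0^t\Gamma^2\|W\|^2ds$. Inequality \eqref{eq:energy} with $u=\|W\|$, and \eqref{eq:L1} with Doob's inequality, give
\begin{align*}
E_\tau[Q(T)-Q(\tau)]&\le CE_\tau[\Xi^2+\Xi Y^*],\\
E_\tau[(Y^*)^2]&\le CE_\tau[\Xi^2+Q(T)-Q(\tau)].
\end{align*}
By Young's inequality, both left sides are at most $CE_\tau[\Xi^2]$. With $\tau=0-$ this is \eqref{eq:Lp} for $p=2$.

For $p>2$, we apply Doob's inequality to the bound $|\Gamma(t)Y(t)|^2\le CE_t[\Xi^2]$, and Garsia's lemma to $Q$. The lemma says that a continuous adapted increasing process with $Q(0)=0$ and $E_\tau[Q(T)-Q(\tau)]\le E_\tau[\vartheta]$ for all $\tau$ satisfies $\|Q(T)\|_q\le q\|\vartheta\|_q$ for $q\ge1$; see Dellacherie and Meyer (1982), VI.99.

(iii) The process $\Gamma(t)Y(t)+\int_{0-}^t\Gamma(s-)G(s,0)\,dA$ is a nonnegative local martingale with terminal value $\Xi$. Hence $E[\Xi]\le Y(0-)<\infty$.
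\end{proof}

\begin{remark}\rm
Part (i) contains Theorem 3.1 of Dahl and {\O}ksendal (2017), in the integrated form \eqref{eq:DO} which their proof uses. There $\xi$ is continuous and increasing, $\eta\in L^1$, and the drivers are bounded. Their proof takes $E[\xi(T)]$ to be finite, and we take the drivers to be continuous in $y$. They assume that, for all processes $Y_1,Y_2$,
\[
E\int|g(s,\xi,Y_1)-g(s,\xi,Y_2)|\,d\xi\le C_1E\int E|Y_1(s)-Y_2(s)|\,d\xi(s),
\]
and similarly for $b$. Choose $Y_i=y_i\mathbf 1_D$ with $y_i$ rational and $D$ optional. It follows that $b$ is Lipschitz, and that the Lipschitz constant $l$ of $g$ satisfies $l\,d\xi\le C_1\,dE[\xi(t)]$. So $\Gamma$ is bounded and $E[\Xi]<\infty$.
\end{remark}

\begin{corollary}\label{cor:can}
For standard data and an exponentially bounded control, \eqref{eq:can} has exactly one solution with $\sup|Y|$ and $\int_0^T\|W\|^2dt$ in $\Li$. These two variables are bounded in $\Li$ when $L$ is fixed, the controls form an exponentially bounded family, and the sizes are bounded in $\Li$.
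\end{corollary}

\begin{proof}
Take $A=A^\xi$. Where $\Delta\xi=0$, put $G=g\,d\xi/dA$ and $l=L$. At a jump, put
\[
G(t,y)=\frac{\Psi_t(\xi(t),\xi(t-),y)-y}{\Delta A(t)},\qquad l(t)=\frac{e^{L\Delta A(t)}-1}{\Delta A(t)} .
\]
By Gronwall's inequality, $l$ is a Lipschitz constant for $G$, and
\[
|G(t,0)|\le e^{L\Delta A(t)}\big(|g(t,0,0)|+LA(T)\big).
\]
So $\Gamma=e^{LA}$ and $\Xi\in\Li$, and Theorem~\ref{thm:exist}(ii) applies.
\end{proof}

\section{Continuity with respect to the control}\label{sec:cont}

We call $g$ \emph{path independent} if, a.s.\ and for every fixed $t$, the end value of a solution of $dy=-g(t,x,y)dx$ along a Lipschitz curve depends on the curve only through its end points.

This always holds when $m=1$, since the solution is then $\phi(x(\cdot))$ with $\phi'=-g(t,\cdot,\phi)$. If $g$ is $C^1$ in $(x,y)$ with columns $g^i$, it is the Frobenius condition that $\partial_{x_i}g^j-(\partial_yg^j)g^i$ be symmetric in $i,j$.

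\begin{theorem}\label{thm:cont}
(Continuity of the solution)
\begin{itemize}
\item[(i)] Let $\xi,\xi^1,\xi^2,\dots$ be an exponentially bounded family with $\xi^n\to\xi$. Let $(\eta,b,g)$ and $(\eta^n,b^n,g^n)$ be standard data with a common $L$ and with sizes bounded in $\Li$. Let $(Y,W)$ and $(Y^n,W^n)$ be the corresponding solutions of \eqref{eq:can}. Assume that $g$ is path independent and that, in probability and for every $c$,
\[
\eta^n\to\eta,\qquad \int_0^T|b^n-b|(t,Y,W)\,dt\to0,\qquad\sup_{t\le T,\ |x|,|y|\le c}|g^n-g|\to0 .
\]
Then
\begin{equation}\label{eq:conv}
Y^n(0-)\to Y(0-),\qquad E\int_0^T\big(|Y^n-Y|^2+\|W^n-W\|^2\big)dt\to0 .
\end{equation}
\item[(ii)] Conversely, let $g$ be as in Definition~\ref{def:data}. Suppose that \eqref{eq:conv} holds for the fixed data $(\eta,0,g)$, for every $\eta\in\Li$, whenever $\xi^n\to\xi$ are deterministic continuous controls of uniformly bounded variation. Then $g$ is path independent.
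\end{itemize}
\end{theorem}

The stretched equations for different controls live in different filtrations, so we do not compare them. Instead we use the familiar device of running a BSDE forwards. We drive all the equations by the martingale of the limit, and estimate the error at time $T$. This requires a deterministic lemma.

\begin{lemma}\label{lem:path}
Fix $\omega$. Let $g^n,g$ be $L$-Lipschitz in $x,y$ and c\`adl\`ag in $t$, with $g^n\to g$ uniformly on bounded sets and $g$ path independent. Let $\xi^n,\xi$ have variation at most $c$. Suppose that $\xi^n(t-)\to\xi(t-)$ for all $t$ in a dense set $D$ which contains the discontinuity times of $F$ and $g$. Let $y^n$ and $y$ solve \eqref{eq:fwd} for $(F,g^n,\xi^n)$ and $(F,g,\xi)$. Then $y^n(t)\to y(t)$ at every $t$ where $\xi^n(t)\to\xi(t)$.
\end{lemma}

\begin{proof}
By Gronwall's inequality in \eqref{eq:stretch}, all solutions below stay in one compact set, to which we restrict $g$ and $g^n$. Given $\epsilon>0$, choose $0=t_0<\dots<t_k\le T$ such that $F$ and $t\mapsto g(t,\cdot,\cdot)$ oscillate by at most $\epsilon$ on each $[t_i,t_{i+1})$ and on $[t_k,T]$. Division points which are not discontinuity times can be moved slightly, so we may take $t_1,\dots,t_k\in D$.

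On each of these intervals, replace $F$ by $F(t_i)$, and replace both $g$ and $g^n$ by $g(t_i,\cdot,\cdot)$. By \eqref{eq:stretch}, this changes $y^n$ and $y$ by at most
\[
e^{Lc}\big(\epsilon+c\epsilon+c\sup|g^n-g|\big).
\]
By path independence, the modified solution for $\xi^n$ is given on the $i$th interval by
\[
y^{n,\epsilon}(t)=\Psi_{t_i}\big(\xi^n(t_i-),\,\xi^n(t),\,y^{n,\epsilon}(t_i-)+F(t_i)-F(t_{i-1})\big),
\]
where $y^{n,\epsilon}(0-)=F(t_{-1})=F(0)$. It is therefore a fixed continuous function of $\xi^n(t_1-),\dots,\xi^n(t_i-),\xi^n(t)$. The same function gives the modified solution for $\xi$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:cont}.}
(i) Put
\[
F(t)=Y(0-)+M(t)-\int_0^tb(s,Y,W)\,ds .
\]
Then $Y$ solves \eqref{eq:fwd}, and this identity shows that $\sup|F|\in\Li$. Let $\tilde Y^n$ solve \eqref{eq:fwd} for $(F,g^n,\xi^n)$. It is adapted, and $\sup|\tilde Y^n|$ is bounded in $\Li$ by Gronwall's inequality.

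Left limits are predictable. So, for $\delta>0$,
\begin{align*}
E\int_0^T\!\!\int_{|\zeta|>\delta}&1\wedge|\xi^n(t-)-\xi(t-)|\,N(dt,d\zeta)\\
&=\nu(|\zeta|>\delta)\,E\int_0^T1\wedge|\xi^n-\xi|\,dt\to0 .
\end{align*}
Every subsequence therefore has a further subsequence along which, a.s.:
\begin{itemize}
\item $g^n\to g$ uniformly on bounded sets;
\item $\xi^n(t)\to\xi(t)$ for a.e.\ $t$ and for $t=T$;
\item $\xi^n(t-)\to\xi(t-)$ for a.e.\ $t$ and at all jump times of $N$.
\end{itemize}
Both $F$ and $g$ are continuous outside the jump times of $N$. For each $c$, we apply Lemma~\ref{lem:path} pathwise to those $n$ for which $A^{\xi^n}(T)\le c$. Since the variables $A^{\xi^n}(T)$ are tight, we conclude that
\begin{equation}\label{eq:shoot}
|\tilde Y^n(T)-\eta|+\int_0^T|\tilde Y^n-Y|^2dt\to0
\end{equation}
in probability, and hence in every $L^p$.

The difference $Y^n-\tilde Y^n$ solves an equation of type \eqref{eq:gen} with martingale $M^n-M$. Its $dA$-driver vanishes at $0$, its weight is $\Gamma^n=\exp(LA^{\xi^n})$, and
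\[
\Xi^n\le\Gamma^n(T)\Big(|\eta^n-\tilde Y^n(T)|+\int_0^T|b^n(t,\tilde Y^n,W)-b(t,Y,W)|\,dt\Big).
\]
The right side is bounded in $\Li$. It tends to $0$ in probability, by \eqref{eq:shoot} and the assumptions. So \eqref{eq:Lp} gives
\[
E\Big[\sup_t|Y^n-\tilde Y^n|^2+\int_0^T\|W^n-W\|^2dt\Big]\to0 .
\]
Since $\tilde Y^n(0-)=Y(0-)$, this and \eqref{eq:shoot} prove \eqref{eq:conv}.

(ii) Fix $t\in(0,T)$, $y_0\in\mb R^d$ and a closed polygon based at a point $x$. Let $\Pi:\mb R^d\to\mb R^d$ be the map obtained by solving $dy=-g(t,\cdot,y)dx$ around the polygon. Let $\xi$ go linearly from $0$ to $x$ on $[0,t]$ and then stay at $x$. Let $\xi^n$ be the same, except that it runs around the polygon during $[t,t+1/n]$.

Let $y$ solve \eqref{eq:fwd} for $\xi$ with $F\equiv y_0$, and put $\eta=y(t)$. Then $(y,0)$ solves \eqref{eq:can} for $\xi$. By \eqref{eq:conv}, $Y^n(0-)+M^n\to y_0$ uniformly in probability. The forward equation and the right continuity of $g$ now give $\eta=Y^n(T)\to\Pi(\eta)$. Thus $\Pi(\eta)=\eta$ a.s.

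The map $y_0\mapsto y(t)$ is a homeomorphism of $\mb R^d$. Taking $t$, $y_0$ and the vertices rational, we see that a.s.\ all these maps $\Pi$ are the identity. By approximation, the same holds for all closed Lipschitz curves and all $t<T$. It also holds at $T$, where $g$ is a.s.\ continuous.\hspace*{\fill}$\Box$

\begin{corollary}\label{cor:dense}
Every exponentially bounded control $\xi$ is the limit of an exponentially bounded sequence of continuous controls, which are nondecreasing if $\xi$ is. Hence, for standard data with $g$ path independent, \eqref{eq:can} gives the only extension of the solution map from continuous controls which is continuous in the sense of Theorem~\ref{thm:cont}.
\end{corollary}

\begin{proof}
Put $\xi(s)=0$ for $s<0$, and
\[
\xi^n(t)=n\int_{t-1/n}^t\xi(s)\,ds+n\,(t-T+1/n)^+\,E_{T-1/n}[\Delta\xi(T)].
\]
This sequence is exponentially bounded by Jensen's inequality. We have $\xi^n(t)\to\xi(t-)$ for $t<T$. Also $\xi^n(T)\to\xi(T)$, because $\mc F_{T-}=\mc F_T$.
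\end{proof}

\section{Maximizing singular recursive utility without concavity}\label{sec:max}

Assume (H1)--(H2), and let $\ell$ be a floor. Since $\xi(T)\le S(T)-\ell(T)$, the family $\mc A_\ell$ is exponentially bounded. By Corollary~\ref{cor:can}, $\sup|X|$ and $\sup|Y|$ are bounded in $\Li$ over $\mc A_\ell$. In particular, $J$ is bounded on $\mc A_\ell$.

Let $X,X'$ be the states of $\xi,\xi'\in\mc A$. Variation of constants gives
\begin{equation}\label{eq:comp}
d\Big(\frac{X'-X}{\mc E}\Big)=\frac{d\xi-d\xi'}{\mc E},
\end{equation}
where $\mc E$ is the Dol\'eans exponential formed from the difference quotients of $\mu,\sigma,\gamma$. It is strictly positive by (H1). So states cannot cross while neither control acts, and removing consumption raises the state.

\begin{lemma}\label{lem:closed}
Let $\xi^n\in\mc A_\ell$, and suppose that their states converge in $\mm$-measure. Then the limit is $\mm$-a.e.\ the state of some $\xi\in\mc A_\ell$, and $J(\xi^n)\to J(\xi)$.
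\end{lemma}

\begin{proof}
By the moment bounds, the states converge in $L^2(\mm)$. From \eqref{eq:X},
\[
E\sup|S^n-S^k|^2\le CE\int_0^T|X^n-X^k|^2dt .
\]
So $S^n$ converges uniformly in $L^2$ to some $S$, and $\xi^n=S^n-X^n$ converges in $L^2(\mm)$. Taking right limits on $[0,T)$, we get an adapted, nondecreasing and c\`adl\`ag version $\xi$ of the limit. It lies in $\mc A$ by Fatou's lemma.

Passing to the limit in \eqref{eq:X} shows that its state is $X=S-\xi$, and $X\ge\ell$ by right continuity. The data \eqref{eq:data} converge as required in Theorem~\ref{thm:cont}(i), and path independence holds because $m=1$.
\end{proof}

\begin{theorem}\label{thm:opt}
(Existence of an optimal control) Assume (H1)--(H2), and let $\ell$ be a floor.
\begin{itemize}
\item[(i)] There is a constant $C$ with the following property. For every finite or infinite sequence $\xi^k\in\mc A_\ell$, the process $\inf_kX^k$ is $\mm$-a.e.\ the state of some $\xi\in\mc A_\ell$, and
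\begin{equation}\label{eq:lattice}
J^*-J(\xi)\le C\Big(\sum_k\big(J^*-J(\xi^k)\big)^{1/2}\Big)^{1/2}.
\end{equation}
\item[(ii)] Problem \eqref{eq:problem} has a solution. Moreover, exactly one optimal control has a state which lies below the states of all optimal controls.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\epsilon_k=J^*-J(\xi^k)$. In Steps 1 and 2 we consider finitely many controls which act only at deterministic times $0=t_0<\dots<t_n=T$. Almost surely, $N$ does not jump at these times. No constant will depend on the partition, on the controls, or on their number.

\emph{Step 1: dynamic programming along the given states.} Let $\Phi_i(x',x,y)=\phi(x')$, where $\phi'=g_2(t_i,\cdot,\phi)$ and $\phi(x)=y$. This is the utility before a lump at $t_i$ which takes the state from $x'$ to $x$, if the utility afterwards is $y$. We have
\[
\Phi_i(x'',x',\Phi_i(x',x,y))=\Phi_i(x'',x,y).
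\]
For $x\le x'$, the difference quotients of $\Phi_i(x',x,\cdot)$ lie in $[e^{-L(x'-x)},e^{L(x'-x)}]$.

Put $V_n^k=h(X^k(T))$, and define backwards
\[
V_i(x)=\max\big\{\Phi_i(x,X^k(t_i),V_i^k)\ :\ X^k(t_i)\le x\big\}.
\]
For $i<n$, $V_i^k$ is the value at $t_i$ of the ordinary BSDE on $[t_i,t_{i+1}]$ with driver $g_1(t,X^k(t),y,z)$ and terminal value $V_{i+1}(X^k(t_{i+1}-))$.

A \emph{route} is a sequence of $\mc F_{t_i}$-measurable indices $k_i$ such that $X^{k_i}(t_i)\le X^{k_{i-1}}(t_i-)$ for $i\ge1$. It defines a control $\xi\in\mc A_\ell$ whose state $X$ equals $X^{k_i}$ on $[t_i,t_{i+1})$ and $X^{k_n}$ at $T$. Let $Y$ be its utility process, and put
\begin{align*}
d_i&=V_i(X(t_i-))-\Phi_i\big(X(t_i-),X(t_i),V_i^{k_i}\big)\ge0,\\
D_i&=V_i(X(t_i-))-Y(t_i-).
\end{align*}
Then $D_n=d_n$ and
\[
D_i=d_i+c_i\big(V_i^{k_i}-Y(t_i)\big),\qquad|\log c_i|\le L\Delta\xi(t_i).
\]
Now $V_i^{k_i}$ and $Y(t_i)$ come from the same BSDE on $[t_i,t_{i+1}]$, with terminal values which differ by $D_{i+1}$. We linearize the driver as in El Karoui et al.\ (1997), with coefficients $|a|,|e|\le L$, and put
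\[
\Lambda_i=c_0\cdots c_{i-1}\exp\Big(\int_0^{t_i}(a-\tfrac12e^2)\,dt+\int_0^{t_i}e\,dB\Big).
\]
This gives $\Lambda_iD_i=E_{t_i}[\sum_{j\ge i}\Lambda_jd_j]$. Hence, for every stopping index $\iota\in\{0,\dots,n+1\}$,
\begin{equation}\label{eq:loss}
V_0(x_0)-J(\xi)=E\Big[\sum_{i<\iota}\Lambda_id_i+\Lambda_\iota D_\iota\mathbf 1_{\{\iota\le n\}}\Big].
\end{equation}
Both $\max_i\Lambda_i$ and $\max_i\Lambda_i^{-1}$ are bounded in $\Li$, uniformly over all routes.

Modify the route by choosing a maximizer in $V_i$ for every $i\ge\iota$. The new route has $d_i=0$ for $i\ge\iota$, so its utility process $Y'$ satisfies $Y'(t_\iota-)=V_\iota(X(t_\iota-))$. This has two consequences. First, $\iota=0$ gives $V_0(x_0)\le J^*$. Second, $|D_\iota|\le\sup|Y'|+\sup|Y|$ on $\{\iota\le n\}$, so $D_\iota\mathbf 1_{\{\iota\le n\}}$ is bounded in $\Li$.

\emph{Step 2: the lowest route.} Let $d_i^k,\Lambda_i^k$ belong to the constant route $k$, and put $\Sigma^k=e^{L\xi^k(T)}\sum_id_i^k$. By \eqref{eq:loss} with $\iota=n+1$, we have $E[\sum_i\Lambda_i^kd_i^k]\le\epsilon_k$. The Cauchy--Schwarz inequality gives
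\begin{equation}\label{eq:half}
E[(\Sigma^k)^{1/2}]\le\epsilon_k^{1/2}\,E\big[e^{L\xi^k(T)}\max_i(\Lambda_i^k)^{-1}\big]^{1/2}\le C\epsilon_k^{1/2}.
\end{equation}

Now let $k_i$ be the first index which minimizes $X^k(t_i)$. This is a route, and by \eqref{eq:comp} its state is $X=\min_kX^k$. Fix $i$, and write $k=k_i$, $x=X(t_i-)$ and $x'=X^k(t_i-)$. Then $X^k(t_i)\le x\le x'$. The flow property and the monotonicity of $\Phi_i$ give $V_i(x')\ge\Phi_i(x',x,V_i(x))$. Therefore
\[
d_i^k\ge\Phi_i(x',x,V_i(x))-\Phi_i\big(x',x,\Phi_i(x,X^k(t_i),V_i^k)\big)\ge e^{-L\xi^k(T)}d_i .
\]
So $\Sigma:=\sum_id_i\le\sum_k\Sigma^k$. Since the square root is subadditive, \eqref{eq:half} yields
\[
E[\Sigma\wedge1]\le E[\Sigma^{1/2}]\le C\sum_k\epsilon_k^{1/2}.
\]
Let $\iota$ be the first $i$ with $d_0+\dots+d_i>1$, and $\iota=n+1$ if there is none. Both $\sum_{i<\iota}d_i$ and $\mathbf 1_{\{\iota\le n\}}$ are at most $\Sigma\wedge1$. By \eqref{eq:loss} and the moment bounds of Step 1,
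\[
V_0(x_0)-J(\xi)\le C\,E[\Sigma\wedge1]^{1/2}.
\]
Finally, $V_0(x_0)\ge J(\xi^1)$ and $J$ is bounded, so $J^*-V_0(x_0)\le\epsilon_1\le C\epsilon_1^{1/4}$. This proves \eqref{eq:lattice} in the present case.

\emph{Step 3: general controls.} Let $\xi\in\mc A_\ell$ and let $\pi=\{t_i\}$ be a partition. Define $X^\pi$ by $X^\pi(t_i)=X(t_i)$, with no consumption between the division points. By \eqref{eq:comp}, $X^\pi\ge X$. So $X^\pi$ jumps downwards at the $t_i$, and it is the state of a control in $\mc A_\ell$. Gronwall's inequality gives
\[
E|X^\pi(t)-X(t)|^2\le CE[(\xi(t)-\xi(t_i))^2],\qquad t_i\le t<t_{i+1}.
\]
Hence $X^\pi\to X$ in $L^2(\mm)$ as the mesh tends to $0$.

Given finitely many controls, apply Step 2 to their approximations on a common partition. Lemma~\ref{lem:closed}, used for each state and for the minimum, gives (i). For an infinite sequence, apply Lemma~\ref{lem:closed} to the decreasing sequence $\min_{k\le j}X^k$.

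\emph{Step 4: proof of (ii).} Choose $\xi^k$ with $\epsilon_k\le4^{-k}$. By (i), $\inf_{k\ge j}X^k$ is the state of a control with utility at least $J^*-C2^{-j/2}$. These states increase with $j$. By Lemma~\ref{lem:closed}, their limit is the state of an optimal control.

Next, take optimal controls along which $\int X\,d\mm$ tends to its infimum over all optimal controls. By (i), the infimum $\hat X$ of their states is an optimal state, and it minimizes this integral. If $X$ is any optimal state, then so is $X\wedge\hat X$, and therefore $\hat X\le X$. A state determines its control through \eqref{eq:X}, which gives uniqueness.
\end{proof}

\section{The maximum principle and the Skorohod problem}\label{sec:sko}

As in Section 5 of Dahl and {\O}ksendal (2017), we now restrict attention to Brownian noise. In addition to (H1)--(H2) we assume:
\begin{itemize}
\item[(H3)] $\nu=0$, the functions $\mu,\sigma,g_1,g_2,h$ are $C^1$ in $(x,y,z)$, and $|h'(x)|\le\Theta e^{L|x|}$.
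\end{itemize}

Fix $\xi\in\mc A$ and stretch time with $A=\xi$. Put $\bar B=B\circ\tc$ and $\bar X=S\circ\tc-\bar\xi$, and let $\bar Y$ be given by \eqref{eq:stretch}. These are continuous semimartingales for $\{\mc F_{\tc(r)}\}$, which we keep constant after $R$. Coefficients are evaluated at $(\tc,\bar X,\bar Y,Z\circ\tc)$. The adjoint equations are
\begin{align}
d\bar\lambda&=\bar\lambda\,\big(\partial_yg_1\,d\tc+\partial_yg_2\,d\bar\xi+\partial_zg_1\,d\bar B\big),\label{eq:lam}\\
d\bar p&=-\big(\bar p\,\partial_x\mu+\bar q\,\partial_x\sigma+\bar\lambda\,\partial_xg_1\big)d\tc-\bar\lambda\,\partial_xg_2\,d\bar\xi+\bar q\,d\bar B,\label{eq:p}
\end{align}
with $\bar\lambda(0)=1$ and $\bar p(R)=\bar\lambda(R)h'(X(T))$. Let $d\bar\chi=\bar\chi(\partial_x\mu\,d\tc+\partial_x\sigma\,d\bar B)$ with $\bar\chi(0)=1$. By the product rule and martingale representation, \eqref{eq:p} is solved by
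\begin{equation}\label{eq:pform}
(\bar\chi\bar p)(r)=E_{\tc(r)}\Big[(\bar\chi\bar\lambda)(R)\,h'(X(T))+\int_r^R\bar\chi\bar\lambda\,\big(\partial_xg_1\,d\tc+\partial_xg_2\,d\bar\xi\big)\Big].
\end{equation}
Let $\lambda(t),p(t),\chi(t)$ be the values at $r=t+\xi(t)$, and put
\[
H(t)=\lambda(t)g_2(t,X(t),Y(t))-p(t).
\]
The \emph{Skorohod problem} is to find $\xi\in\mc A$ such that, a.s.,
\begin{equation}\label{eq:sko}
H(t)\le0\ \text{ for all }t\in[0,T],\qquad\int_{0-}^TH\,d\xi=0 .
\end{equation}
For continuous $\xi$, this is the system in Remark 5.2 of Dahl and {\O}ksendal (2017), with criterion $Y(0)$ and coefficient $-1$ in front of $d\xi$ in the state equation. Other coefficients are discussed in Remark~\ref{rem:theta}.

\begin{proposition}\label{prop:der}
Assume (H1)--(H3). Let $\xi\in\mc A$, and let $\beta$ be an exponentially bounded control such that $\xi+\epsilon\beta\in\mc A$ for small $\epsilon>0$. Then
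\[
\lim_{\epsilon\downarrow0}\frac{J(\xi+\epsilon\beta)-J(\xi)}{\epsilon}=E\int_{0-}^TH\,d\beta .
\]
\end{proposition}

\begin{proof}
We stretch time with $A=\xi+A^\beta$. This does not change $\lambda$, $p$ or $H$, and the stretched version of $\xi+\epsilon\beta$ is $\bar\xi+\epsilon\bar\beta$. Let $x^\epsilon,y^\epsilon,z^\epsilon$ be the difference quotients of $\bar X,\bar Y,Z\circ\tc$. A superscript $\epsilon$ on a derivative denotes its average over the segment between the two arguments. Define $\bar\lambda^\epsilon,\bar\chi^\epsilon$ with these averages. Then
\begin{align*}
x^\epsilon(r)={}&-\bar\chi^\epsilon(r)\int_0^r(\bar\chi^\epsilon)^{-1}d\bar\beta,\\
dy^\epsilon={}&-(\partial_xg_1^\epsilon\,x^\epsilon+\partial_yg_1^\epsilon\,y^\epsilon+\partial_zg_1^\epsilon\,z^\epsilon)\,d\tc-(\partial_xg_2^\epsilon\,x^\epsilon+\partial_yg_2^\epsilon\,y^\epsilon)\,d\bar\xi\\
&-g_2(\tc,\bar X^\epsilon,\bar Y^\epsilon)\,d\bar\beta+z^\epsilon d\bar B .
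\end{align*}
All these processes have moments of every order, so the product rule gives
\begin{align*}
(\bar\lambda^\epsilon y^\epsilon)(r)=E_{\tc(r)}\Big[(\bar\lambda^\epsilon x^\epsilon)(R)\,(h')^\epsilon&+\int_r^R\bar\lambda^\epsilon x^\epsilon\big(\partial_xg_1^\epsilon\,d\tc+\partial_xg_2^\epsilon\,d\bar\xi\big)\\
&+\int_r^R\bar\lambda^\epsilon g_2(\tc,\bar X^\epsilon,\bar Y^\epsilon)\,d\bar\beta\Big].
\end{align*}
By these formulas and Doob's inequality, $\sup|x^\epsilon|$ and $\sup|y^\epsilon|$ are bounded in $\Li$. So $\bar X^\epsilon\to\bar X$ and $\bar Y^\epsilon\to\bar Y$ uniformly in probability. Also $Z^\epsilon\to Z$, by Theorem~\ref{thm:cont}. The averaged derivatives therefore converge in measure, and $\bar\lambda^\epsilon,\bar\chi^\epsilon$ converge uniformly in probability.

By uniform integrability we may let $\epsilon\to0$ at $r=0$. We then insert the formula for the limit of $x^\epsilon$, and use Fubini's theorem, optional projection and \eqref{eq:pform}. The result is
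\[
\lim_{\epsilon\downarrow0}y^\epsilon(0)=E\int_0^R(\bar\lambda g_2-\bar p)\,d\bar\beta .
\]
On an interval where $\tc\equiv t$, we have $d\bar X=-d\bar\xi$ and $d\bar Y=-g_2\,d\bar\xi$. Hence
\[
d(\bar\lambda g_2-\bar p)=\bar\lambda\big(g_2\partial_yg_2-\partial_xg_2-g_2\partial_yg_2+\partial_xg_2\big)d\bar\xi=0 .
\]
So $\bar\lambda g_2-\bar p=H\circ\tc$, and the claim follows by a change of variables.
\end{proof}

\begin{corollary}
Assume (H1)--(H3). Every maximizer of $J$ over $\mc A$, continuous or not, satisfies \eqref{eq:sko}. If $J$ is concave, then every solution of \eqref{eq:sko} is a maximizer.
\end{corollary}

\begin{proof}
For the first claim, take $\beta=\mathbf 1_{\{H(\tau)>0\}}\mathbf 1_{[\tau,T]}$ for stopping times $\tau$, and then $\beta=-\xi$. For the second, take $\beta=\xi'-\xi$ with $\xi'\in\mc A$.
\end{proof}

\begin{theorem}\label{thm:sko}
(Solvability of the Skorohod problem) Assume (H1)--(H3), $g_2\le L$ and $h'\ge-L$. There is a constant $K_0$, depending only on $L$ and $T$, with the following property. If there is a constant $x_1$ such that $h'(x)\ge K_0$ for all $x\le x_1$, then \eqref{eq:sko} has a solution $\xi\in\mc A$.
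\end{theorem}

In particular, the last condition holds if $h'(x)\to\infty$ as $x\to-\infty$, uniformly in $\omega$.

\medskip
\begin{proof}
We solve \eqref{eq:problem} for a low floor, and show that the floor does not affect the first order conditions.

For any control and any stopping time $\tau$, put $O_\tau=\sup_{t\ge\tau}|S(t)-S(\tau)|$. Then $E_\tau[e^{jO_\tau}]\le C(j,L,T)$ for all $j$. Fix $\rho=\rho(L,T)$ such that always $P(O_\tau\le\rho\,|\,\mc F_\tau)\ge1/2$, and put $a=x_1-\rho-1$.

Let $\ell$ be the state reflected downwards at $a$. Its control is
\[
\xi^a(t)=\sup_{s\le t}(S^a(s)-a)^+ .
\]
This is well defined, because \eqref{eq:X} then has Lipschitz functional coefficients. The process $\ell$ is a floor, with $\ell\le a$ and $\ell(\tau)-\ell(T)\le2O_\tau^a$. By Theorem~\ref{thm:opt}, there is an optimal control $\xi$ in $\mc A_\ell$.

\emph{Step 1: $H<0$ on $\{X\le\ell+1\}$.} We work on the event $\{X(\tau)\le\ell(\tau)+1\}$. There
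\[
\xi(T)-\xi(\tau)=X(\tau)-X(T)+S(T)-S(\tau)\le1+2O^a_\tau+O_\tau .
\]
Put $u(r)=(\bar\chi\bar\lambda)(r)/(\chi\lambda)(\tau)$ for $r\ge\tau+\xi(\tau)$. It follows that the conditional moments of $\xi(T)-\xi(\tau)$, $\sup u$ and $\sup u^{-1}$ are bounded in terms of $L$ and $T$. By the Cauchy--Schwarz inequality,
\[
E_\tau[u(R)\mathbf 1_{\{O_\tau\le\rho\}}]\ge\frac1{4E_\tau[u(R)^{-1}]}\ge c_1>0 .
\]
If $O_\tau\le\rho$, then $X(T)\le x_1$. In \eqref{eq:pform} we use $h'\ge K_0$ on this event, and $h'\ge-L$ on its complement. This gives
\[
p(\tau)/\lambda(\tau)\ge c_1K_0-c_2,
\]
where $c_1,c_2>0$ depend only on $L$ and $T$. Choose $K_0=(c_2+L+1)/c_1$. Since $g_2\le L$, we get $H(\tau)<0$. The optional section theorem gives the claim.

\emph{Step 2: $H\ge0$ $d\xi$-a.e.} Take $d\beta=-\mathbf 1_{\{H<0\}}d\xi$. By \eqref{eq:comp}, $\xi+\epsilon\beta\in\mc A_\ell$ for $\epsilon\le1$. Optimality and Proposition~\ref{prop:der} give $E\int H^-d\xi\le0$, as claimed. By Step 1, $d\xi$ is therefore carried by $\{X>\ell+1\}$.

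\emph{Step 3: $H\le0$.} Let $\tau$ be a stopping time. Put $\beta=\mathbf 1_{\{H(\tau)>0\}}\mathbf 1_{[\tau,T]}$ and $\xi^\epsilon=\xi+\epsilon\beta$, with $\epsilon<1/2$. By Steps 1 and 2, $d\xi^\epsilon$ is also carried by $\{X>\ell+1\}$.

The gap $X-X^\epsilon$ vanishes before $\tau$. From $\tau$ on, it is continuous and equals $\epsilon\beta(t)\chi^\epsilon(t)/\chi^\epsilon(\tau)$. Let $\tau_\epsilon$ be the first time at which the gap reaches $1/2$, or $T$ if it never does. Markov's inequality gives $P(\tau_\epsilon<T)\le C\epsilon^8$.

Let $\tilde\xi=\xi^\epsilon(\cdot\wedge\tau_\epsilon)$, with state $\tilde X$. Then $\tilde X>\ell$ holds $d\tilde\xi$-a.e. By \eqref{eq:comp}, the process $v=(\tilde X-\ell)/\mc E$ satisfies $v(0-)=0$ and $dv=(d\xi^a-d\tilde\xi)/\mc E$. By convexity,
\[
d(v^-)\le-\mathbf 1_{\{v<0\}}dv\le0 .
\]
So $v\ge0$ and $\tilde\xi\in\mc A_\ell$.

The utility processes of $\tilde\xi$ and $\xi^\epsilon$ solve the same equation up to $\tau_\epsilon$, and their values at $\tau_\epsilon$ agree on $\{\tau_\epsilon=T\}$. We apply \eqref{eq:Lp} to their stopped difference, and then H\"older's inequality and Corollary~\ref{cor:can}. This gives
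\[
|J(\tilde\xi)-J(\xi^\epsilon)|\le C\,P(\tau_\epsilon<T)^{1/4}\le C\epsilon^2 .
\]
Thus $J(\xi^\epsilon)\le J(\xi)+C\epsilon^2$, and Proposition~\ref{prop:der} gives $E[H(\tau)^+]\le0$. Since $\tau$ is arbitrary, $H\le0$. Together with Step 2, this proves \eqref{eq:sko}.
\end{proof}

\begin{remark}\label{rem:theta}\rm
Suppose that the state equation contains $-c(t,X)\diamond d\xi$ in place of $-d\xi$. Assume that $c>0$ is adapted, continuous in $t$ and $C^1$ in $x$, and that $c$, $1/c$, $\partial_xc$ and $g_2$ are bounded. Apply Theorem~\ref{thm:sko} to the driver $g_2/c$, with the corresponding values of $L$ and $K_0$. If $\xi'$ is the solution, put $d\bar\xi=d\bar\xi'/c(\tc,\bar X)$.

The equations for $\bar X,\bar Y,\bar\lambda$ then take the required form. Since $\bar\lambda g_2=c\bar p$ holds $d\bar\xi$-a.e.,
\[
\bar\lambda\,\partial_x(g_2/c)\,d\bar\xi'=(\bar\lambda\,\partial_xg_2-\bar p\,\partial_xc)\,d\bar\xi .
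\]
This is the singular term in the adjoint equation of Dahl and {\O}ksendal, with their $\theta$ equal to $-c$. Also $p\theta+\lambda g_2=cH$. So their Skorohod conditions hold for this coefficient too, with canonical jumps.
\end{remark}

\section{Applications}\label{sec:app}

\begin{example}\rm
Consider Example 7.1 of Dahl and {\O}ksendal (2017), with constant coefficients $b_0$, $\sigma_0>0$ and $\alpha\in(0,1)$:
\[
d\mc X=\mc X(b_0\,dt+\sigma_0\,dB-d\xi),\qquad dY=-\alpha Y\,d\xi+Z\,dB,\qquad Y(T)=U(\mc X(T)).
\]
We take $\mc X(0-)>0$ and $U(u)=u/(1+u)$.

With canonical jumps, $X=\log\mc X$ satisfies (H1)--(H2), and $\mc X=\mc X^0e^{-\xi}$. Put $k(u)=u^{-\alpha}U(u)$. Then
\[
J(\xi)=E[e^{\alpha\xi(T)}U(\mc X(T))]=E[\mc X^0(T)^\alpha\,k(\mc X(T))].
\]
The function $k$ increases strictly up to $u^*=(1-\alpha)/\alpha$, and decreases strictly afterwards. So $\xi$ is optimal in $\mc A$ if and only if
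\[
\xi(T)=\log^+(\mc X^0(T)/u^*).
\]
Since $P(\mc X^0(T)<u^*\,|\,\mc F_t)>0$ for $t<T$, this forces $\xi=0$ on $[0,T)$. The unique optimal control is thus a terminal lump. By Corollary~\ref{cor:dense}, continuous controls approach its value, but none attains it.

With literal jumps, a lump $\Delta\in(0,1)$ multiplies the cash flow by $1-\Delta$, and utility by $1+\alpha\Delta<(1-\Delta)^{-\alpha}$. The literal utility is therefore at most $E[\mc X^0(T)^\alpha k(\mc X(T))]$, with strict inequality if $\xi$ jumps with positive probability. So, among controls which keep the cash flow positive, the literal problem has the same supremum and no maximizer.
\end{example}

\begin{example}\rm
Let $\nu=0$ and $h(x)=-e^{-x}$. Theorem~\ref{thm:sko} applies for any $\mu,\sigma$ as in (H1) and (H3), for instance with the nonlinear drivers
\[
g_1=-y-\sqrt{1+z^2},\qquad g_2=1/(1+e^y).
\]

One cannot require the solution in Theorem~\ref{thm:sko} to be continuous. Take $\mu=0$, $\sigma=1$, $g_1=0$ and $g_2=1$. Then $H(t)=1-E_t[e^{-X(T)}]$, so $H\le0$ forces $X(T)\le0$.

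Suppose that $H(\tau)=0$ and $\tau<T$ on an event of positive probability in $\mc F_\tau$. Then $X(T)=0$ a.s.\ on that event. This is impossible, because $X(T)\le X(\tau)+B(T)-B(\tau)$. Hence the only solution of \eqref{eq:sko} is the lump $(x_0+B(T))^+$ at time $T$.
\end{example}

\end{document}
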